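\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}_{\bar c}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\operatorname{gap}}

\title{The Sample Complexity of Multi-step Off-policy Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-step policy improvement maximizes a multi-step evaluation operator, such as V-trace, over all policies. It can speed up value iteration, but it is itself a control problem, and it has been suggested that samples cannot approximate it. We determine how many samples it takes, up to constant factors in the exponent. Our setting has a fixed number of actions, arbitrarily many states, bounded rewards and critic, and a simulator that can be restarted from visited states. For trace thresholds $\bar c\le1$, the improved value at a state can be estimated to accuracy $\eps$ with a number of simulator calls polynomial in $1/\eps$ and the lookahead horizon $h$. For $\bar c>1$, a further factor $\eps^{-\Theta(h\min\{1,\bar c-1\})}$ is necessary and sufficient. The customary choice $\bar c=1$ is thus the largest constant threshold with polynomial sample complexity. The upper bound comes from a general result: optimizing over all closed-loop controls with bounded step-wise importance weights has sample cost polynomial in the horizon, the inverse accuracy and the product of the weight bounds. The degree of the polynomial depends on the number of actions and is large.
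\end{abstract}

\section{Introduction}

Multi-step off-policy evaluation is easy to sample. A single trajectory gives an unbiased estimate of a Retrace or V-trace back-up, however large the state space is \citep{munos2016,espeholt2018}. Multi-step \emph{improvement} asks for the largest such back-up over all target policies \citep{efroni2018}. \citet{tang2023} built their algorithm DoMo-VI on this operation and showed that it accelerates value iteration.

They treated the improvement step as an oracle. They suggested that its resistance to sampling explains the limited use of multi-step control, and their practical algorithm DoMo-AC replaces it by a gradient step. They also observed that the trace threshold $\bar c$ governs the difficulty of the step: $\bar c=0$ gives the greedy policy, and $\bar c=\infty$ gives the whole control problem. What happens in between was left unquantified.

General planning methods suggest a pessimistic answer. At $\bar c=1$ the lookahead is already the full horizon, and the back-up alternates maximization and expectation at every step. For such recursions, the known bounds that avoid the number of states are exponential in the horizon \citep{kearns2002,beck2023,belomestny2026}. We ask how many samples multi-step improvement really needs, and make two contributions.

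\paragraph{The cost of multi-step improvement.}
For a fixed number of actions and a restartable simulator, we determine the logarithm of the minimax number of calls up to a constant factor, jointly in the threshold, horizon and accuracy (Section~\ref{sec:main}). The cost is polynomial up to $\bar c=1$ and exponential in the horizon at every larger constant threshold. The same formula describes the transition.

\paragraph{Planning with bounded importance weights.}
We give a planner for any control problem with a fixed number of branches per step whose transition weights are at most $\Lambda$ times those of a reference process (Section~\ref{sec:planner}). Over $T$ steps it uses $\mathrm{poly}(T,\Lambda^T,1/\eps)$ samples. Evaluating \emph{one} policy by importance sampling has a bound of the same form.

\section{Background}

Consider a Markov decision process (MDP) with a finite state space $\mathcal X$, $A\ge2$ actions, transition kernel $P$ and discount $\gamma\in[1/2,1)$. Rewards lie in $[0,1-\gamma]$ and have mean $r(x,a)$, so values lie in $[0,1]$. We are given a behavior policy $\mu$ with full support and an arbitrary critic $V:\mathcal X\to[0,1]$.

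\subsection{Off-policy evaluation}

For a target policy $\pi$, let $\rho_t=\pi(A_t|X_t)/\mu(A_t|X_t)$, $c_t=\min(\bar c,\rho_t)$ and $c_{0:t}=c_0\cdots c_t$. The V-trace operator is
\[
\mathcal R^{\pi,\mu}_{\bar c}V(x)=V(x)+\E_\mu\Big[\sum_{t\ge0}\gamma^tc_{0:t-1}\rho_t\big(R_t+\gamma V(X_{t+1})-V(X_t)\big)\Big].
\]
It equals $V^\pi(x)$ if no ratio exceeds $\bar c$.

\subsection{Multi-step improvement}

One iteration of DoMo-VI replaces $V$ by $\M V\coloneqq\max_\pi\mathcal R^{\pi,\mu}_{\bar c}V$, the maximum being over Markov policies. Write $\Delta(x,a)=r(x,a)+\gamma PV(x,a)-V(x)$. Conditioning on the first transition shows that $w=\M V-V$ solves
\begin{equation}\label{eq:inner}
w(x)=\max_{\pi(\cdot|x)}\sum_a\Big(\pi(a|x)\Delta(x,a)+\gamma\min\{\bar c\mu(a|x),\pi(a|x)\}\,Pw(x,a)\Big).
\end{equation}
Indeed, the equation without the maximum characterizes $\mathcal R^{\pi,\mu}_{\bar c}V-V$, and both right-hand sides are monotone contractions with modulus $\beta=\gamma\min\{1,\bar c\}$. Define the \emph{lookahead} and the \emph{excess threshold} by
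\[
h\coloneqq\frac1{1-\beta},\qquad \kappa\coloneqq\min\{1,(\bar c-1)_+\}.
\]

\paragraph{Sampling model.}
An algorithm starts from a state $x$. It can read $V$ and $\mu$ at any state it has seen. A simulator call takes a seen state and an action, and returns an independent reward and next state. Let $N(A,\gamma,\bar c,\eps)$ be the least budget of calls with which some algorithm estimates $\M V(x)$ within $\eps$, with probability at least $2/3$, for every MDP, $\mu$, $V$ and $x$. The budget may not depend on $|\mathcal X|$.

\section{The cost of multi-step improvement}\label{sec:main}

Throughout, $C_A$ denotes a constant that depends only on $A$. All proofs are in Appendix~\ref{app}.

\begin{theorem}\label{thm:main}(\textbf{Sample complexity of multi-step improvement})
There is an absolute constant $c>0$ such that for all $A\ge2$, $\gamma\in[1/2,1)$, $\bar c\ge0$ and $0<\eps\le1/100$,
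\[
c\Big(\log\frac h\eps+\kappa h\log\frac1\eps\Big)\le\log N(A,\gamma,\bar c,\eps)\le C_A\Big(\log\frac h\eps+\kappa h\log\frac1\eps\Big).
\]
\end{theorem}

Table~\ref{tab} lists the resulting regimes. For $\bar c\le1$ we can also compute the improved policy at polynomial cost, one state at a time.

\begin{corollary}\label{cor:policy}(\textbf{The improved policy})
Let $\bar c\le1$ and $0<\eps\le1/100$. There is a procedure that takes a state $x$, makes at most $(h/\eps)^{C_A}$ calls in expectation, and returns an action distribution $\hat\pi(\cdot|x)$ with the following property. If it is run independently at each state, then $\E\big[\mathcal R^{\hat\pi,\mu}_{\bar c}V(x)\big]\ge\M V(x)-\eps$ for every $x$.
\end{corollary}

\begin{table}[t]
\centering
\caption{Simulator calls for one multi-step improvement back-up, with $A$ fixed.}\label{tab}
\medskip
\begin{tabular}{lll}\toprule
Threshold & Lookahead $h$ & Minimax number of calls\\\midrule
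$\bar c\le1$ & $1/(1-\gamma\bar c)$ & $(h/\eps)^{\Theta(1)}$\\
$\bar c=1+s/h$, $0\le s\le h$ & $1/(1-\gamma)$ & $h^{\Theta(1)}\eps^{-\Theta(1+s)}$\\
any constant $\bar c>1$ & $1/(1-\gamma)$ & $\eps^{-\Theta(h)}$\\\bottomrule
\end{tabular}
\end{table}

\subsection{Understanding the threshold}

Suppose first that $\bar c>1$. A target policy can then avoid an action of behavior probability $\kappa/2$ without losing any trace. By doing so repeatedly, it can steer into a hidden set of trajectories that is exponentially rare under $\mu$. This gives the lower bound.

If $\bar c\le1$, no policy gives a trajectory more trace than its probability under $\mu$, so this obstruction disappears. The problem still involves choices between branches. For example, take two actions, uniform $\mu$, $\bar c=1$ and $\Delta(x,\cdot)=0$. With $y_a=Pw(x,a)$, Eqn~\eqref{eq:inner} reads
\begin{equation}\label{eq:example}
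w(x)=\tfrac\gamma2\max\{y_1,\ y_2,\ y_1+y_2\}.
\end{equation}
If the critic overestimates, both $y_a$ can be negative, and the back-up must find the better branch. If both are positive, errors pass through with almost no contraction. The planner must handle any mixture of these cases along a trajectory.

\section{Planning with bounded importance weights}\label{sec:planner}

The feature of Eqn~\eqref{eq:inner} that we exploit is a bound on the coefficient of $Pw(x,a)$ that holds for all policies.

\begin{definition}(\textbf{Dominated problem})
A \emph{$\Lambda$-dominated problem of depth $T$} has a countable set of \emph{positions}, each with a known depth in $\{0,\dots,T\}$, and a sampler. Given a position $e$ of depth $t<T$, the sampler returns a random \emph{node} $\nu=(\lambda,K,e_1,\dots,e_A)$. Here $\lambda$ is a probability vector, the children $e_a$ have depth $t+1$, and the \emph{menu} $K$ is a nonempty compact convex set of controls
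\[
(g,q)\in\mathbb R\times\textstyle\prod_a[0,\Lambda\lambda_a].
\]
Put $\Phi_\nu(y)=\max_{(g,q)\in K}\{g+\ip qy\}$ and assume $|\Phi_\nu(0)|\le1$. For a function $f$ on positions, write $f_\nu=(f(e_a))_a$. The \emph{value} is $J=0$ at depth $T$ and $J(e)=\E_e[\Phi_\nu(J_\nu)]$ elsewhere.
\end{definition}

\begin{theorem}\label{thm:planner}(\textbf{Planning under domination})
Let $\Lambda\ge1$, $T\ge1$ and $0<\eps\le1/2$. In a $\Lambda$-dominated problem of depth $T$, the value of any position can be estimated with root mean square error at most $\eps$ using at most $(T\Lambda^T/\eps)^{C_A}$ sampler calls in expectation. The sampler is called only at that position and at children of nodes already returned.
\end{theorem}

Rescaling reduces the theorem to $\Lambda=1$, which we assume for the rest of this section. A control $v=(g,q)$ then has a \emph{cut} $k(v)=\lambda-q\ge0$, of total mass $|k(v)|=1-\sum_aq_a$. We picture a trajectory that follows $\lambda$ and is cut on branch $a$ with probability $k_a(v)$.

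\subsection{Guides and regular problems}

The planner builds new problems on the same positions. These need not be layered or satisfy $|\Phi_\nu(0)|\le1$, and their samplers return a reward $R$ along with the node. The Bellman operator of such a problem is
\[
\B f(e)=\E_e[R+\Phi_\nu(f_\nu)].
\]
All functions on positions are bounded. We call $f$ a \emph{supersolution} if $\B f\le f$, and a \emph{subsolution} if $\B f\ge f$. The \emph{cost} of a routine is its expected number of calls to the original sampler, maximized over positions. We use three further notions.
\begin{itemize}[leftmargin=*]
\item A problem is \emph{$(\delta,n,\sigma)$-regular}, with $n\ge1$, if $\B$ has a fixed point $J$, the variable $R+\Phi_\nu(J_\nu)$ has standard deviation at most $\sigma$ at every position, and some $\bar U$ satisfies
\[
J\le\bar U\le J+\delta,\qquad \B\bar U\le\bar U-\delta/n.
\]
The number $n$ acts as a horizon. Mixing $\bar U$ with $J$ shows that regularity persists when $\delta$ is decreased. The function $\bar U$ is used only in the analysis.
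\item A \emph{$\delta$-guide} is a supersolution $U$ with $J\le U\le J+\delta$, together with an unbiased estimator of $U(e)$ of variance at most $\delta^2$ for each $e$.
\item A function $f$ is \emph{certified} if $f(e)-\B f(e)=\E_e[\omega(\nu)]$ for some bounded function $\omega\ge0$ of the node alone. Certified functions are supersolutions.
\end{itemize}

\subsection{Shortening the horizon}

The main step replaces a problem by one whose horizon depends only on $A$ and on a ratio of accuracies.

\begin{lemma}\label{lem:short}(\textbf{Shortening})
Take a $(\delta,n,\sigma)$-regular problem with sampler cost $S$, a $\delta$-guide of cost $G$, and $0<\eta\le\delta/2$. One can construct a problem on the same positions, with operator $\B'$ and value $J'$, such that:
\begin{enumerate}[label=(\alph*)]
\item it is $(\delta,\,72A^2\delta^2/\eta^2,\,3\delta)$-regular;
\item $J\le J'\le J+2\eta$, and $f+2\eta$ is a supersolution of $\B'$ whenever $f$ is one of $\B$;
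\item every $f\le J+\delta$ certified for the new problem is certified for the old one;
\item its sampler costs at most $(A+n+\sigma/\delta+\delta/\eta)^C(S+G)$, where $C$ is absolute.
\end{enumerate}
\end{lemma}

The idea is as follows. Relative to the guide, each control has a \emph{price}, which is its loss per unit of cut. A chance to cut matters only if no equally cheap chance comes soon after it. We estimate the probability of this event by rollouts, and cap the allowed cut in proportion to it. The sum of the caps along a near-optimal trajectory does not grow with $n$. A node with a small cap is nearly linear, so most of the time we can pass through it by sampling one child.

\begin{lemma}\label{lem:solve}(\textbf{Solving a short problem})
Take a $(\delta,n,3\delta)$-regular problem with sampler cost $S$ and a $\delta$-guide of cost $G$. One can construct a certified $\delta/8$-guide of cost at most $C(A,n)(S+G)$, where $C(A,n)$ depends only on $A$ and $n$.
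\end{lemma}

\subsection{The full planner}

We build $\delta_j$-guides $U_j$ with $\delta_j=4T2^{-j}$. Shortening the original problem directly with $U_j$ would call $U_j$ polynomially many times, and this factor would compound over $j$. Algorithm~\ref{alg} therefore shortens in stages, using cheap guides while the horizon is long. A guide that is $l$ levels old is called only $\exp(O_A(l))$ times, so the cost grows by a constant factor per level.

\begin{algorithm}[h]
\caption{Constructing $U_{j+1}$ from $U_0,\dots,U_j$}\label{alg}
\begin{algorithmic}
\STATE Start from the original problem, with shift $t=0$ and $I=\lceil\log_2(j+1)\rceil$.
\FOR{$i=I,I-1,\dots,0$}
\STATE Set $j_i=\max\{0,\,j+1-2^i\}$ and $\eta_i=2^{-i}\delta_j/16$.
\STATE \textbf{Shorten.} Apply Lemma~\ref{lem:short} with guide $U_{j_i}+t$, $\delta=2\delta_{j_i}$ and $\eta=\eta_i$. Add $2\eta_i$ to $t$.
\ENDFOR
\STATE \textbf{Solve.} Apply Lemma~\ref{lem:solve} with guide $U_j+t$ and $\delta=2\delta_j$. Output the result as $U_{j+1}$.
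\end{algorithmic}
\end{algorithm}

\section{Discussion}

\paragraph{Planning in large MDPs.}
Sparse sampling avoids any dependence on $|\mathcal X|$, at a cost exponential in the horizon \citep{kearns2002}. Our lower bound adapts the hidden-leaf argument of that paper. \citet{grill2016} give problem-dependent bounds. \citet{beck2023} obtain a polynomial in $1/\eps$ whose degree grows with the horizon. \citet{belomestny2026} finds the order of the exponent for two-action Lipschitz MDPs, where the cost in high dimension is $\eps^{-\Theta(1/(1-\gamma))}$. This corresponds to the case $\kappa=1$ of Theorem~\ref{thm:main}. None of these worst-case bounds becomes polynomial in the horizon as $\kappa\to0$.

\paragraph{Optimal stopping.}
Optimal stopping is the dominated problem with $\Lambda=1$ and a single child. The closest earlier result we know is that of \citet{chen2018}, who solve it with $\exp(O(\eps^{-2}))T^{O(1/\eps)}$ samples. A single child cannot express a choice between branches as in Eqn~\eqref{eq:example}, nor the reweighting of branches allowed by $\bar c>1$.

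\paragraph{Origins of the techniques.}
Iteratively improved supersolutions appear in \citet{chen2007}. Capping the cut is a relative of the penalty method \citep{bensoussan1982}, and passing through nodes at random is a form of uniformization \citep{jensen1953}. Calling coarse estimators often and fine ones rarely is the principle of multilevel Monte Carlo \citep{giles2008}. Centering at a value estimate is standard variance reduction \citep{sidford2018}. Lemma~\ref{lem:solve} is sparse sampling followed by averaging.

\paragraph{Bias is necessary.}
Our estimators have a small bias. If no bias is allowed, the intuition of \citet{tang2023} is correct: no sampled target has a better worst-case contraction factor than one-step Q-learning. The argument is of the type used by \citet{hirano2012}.

\begin{proposition}\label{prop:bias}(\textbf{No faster contraction in expectation})
Suppose a procedure receives a table $Q$ and a pair $(x,a)$, makes a bounded number of simulator calls, and returns an integrable target $Y$. If $|\E Y-Q^*(x,a)|\le\eta\|Q-Q^*\|_\infty$ for every MDP, $Q$ and $(x,a)$, then $\eta\ge\gamma$.
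\end{proposition}

\paragraph{Limitations.}
The constant $C_A$ is very large and grows with $A$, so the planner is not a practical algorithm. We count simulator calls only, and we need to restart from visited states. The results concern one improvement step and do not address how to represent the next critic.

\section{Conclusion}

With a fixed action set and a restartable simulator, multi-step off-policy improvement has polynomial sample complexity for $\bar c\le1$, regardless of the number of states. Beyond that threshold the exponent of $1/\eps$ grows in proportion to $\min\{1,\bar c-1\}/(1-\gamma)$. It remains open whether the degree for $\bar c\le1$ can be made small and independent of the number of actions.

\appendix
\section{Proof of theoretical results}\label{app}

Adding a scalar to a vector adds it to every coordinate. Every subroutine call uses fresh randomness, and ties between maximizers are broken lexicographically. We write $\Phi$ for $\Phi_\nu$.

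We use suprema of affine functions whose slopes are nonnegative and sum to at most one. Such a function is convex and nondecreasing, and satisfies $\Phi(y+t)\le\Phi(y)+t$ for $t\ge0$. It is therefore $1$-Lipschitz in the supremum norm. The associated Bellman operators inherit these properties, and the next lemma applies to all of them.

\begin{lemma}\label{lem:comp}(\textbf{Comparison})
Let $f$ be a subsolution and $f'$ a supersolution of $\B$.
(i) If $\B\bar U\le\bar U-p$ for some $\bar U$ and some $p>0$, then $f\le f'$.
(ii) If $f\le f'$, then $\B$ has a fixed point between them.
\end{lemma}

\begin{proof}
(i) For $\theta\in(0,1)$ let $F=(1-\theta)f'+\theta\bar U$, so that $\B F\le F-\theta p$ by convexity. If $t=\sup(f-F)$ were positive, then $f\le\B f\le\B(F+t)\le F+t-\theta p$, a contradiction. Hence $f\le F$, and we let $\theta\to0$.

(ii) The iterates $\B^jf$ increase and stay below $f'$. Their limit is a fixed point by dominated convergence.
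\end{proof}

\subsection{Proof of Lemma~\ref{lem:short} (Shortening)}

Divide all rewards by $\delta$, so that $\delta=1$ and $\eta\le1/2$. Let $U$ be the guide, and set
\[
p=1/n,\qquad \xi=\eta p^2/15,\qquad \mathcal U=\{0,\eta,2\eta,\dots\}\cap[0,1].
\]
Note that $3\xi\le p$ and $|\mathcal U|\le2/\eta$.

\paragraph{Step 1: prices.}
Whenever we draw a node $\nu$, we average calls to the guide to obtain an estimate $z$ of $U_\nu$ whose error $\zeta=\|z-U_\nu\|_\infty$ satisfies $\E[\zeta^2\mid\nu]\le\xi^2$. For $v=(g,q)\in K$ and $u\in\{0,\eta,2\eta,\dots\}$, define
\[
\gap(v)=\Phi(z)-g-\ip qz\ge0,\qquad K_u=\{v\in K:\gap(v)\le(u+\eta)|k(v)|\}.
\]
Each $K_u$ is compact and convex, and contains a control with zero gap. For each $a$, take a control in $K_u$ that maximizes $k_a$. Let $v_u\in K_u$ be the average of these $A$ controls. Then, coordinatewise,
\begin{equation}\label{eq:cover}
k(v)\le A\,k(v_u)\qquad\text{for all }v\in K_u.
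\end{equation}
Let $v_\circ$ minimize $\gap(v)+|k(v)|$ over $K$. The minimum equals
\[
b=\Phi(z)+1-\Phi(z+1)\in[0,1].
\]

\paragraph{Step 2: probes.}
Let $d=U-\B U$. Since $J\le\B U\le U\le J+1$, we have $0\le d\le1$. Subtracting $R+\Phi(z)$ from an estimate of $U(e)$, with $z$ computed to accuracy $\xi/2$, estimates $d(e)$ with bias at most $\xi/2$ and standard deviation $O(1+\sigma)$. Averaging and clipping give $\hat d(e)\in[0,1]$ with $\E|\hat d(e)-d(e)|\le\xi$.

A \emph{$u$-probe} repeats the following round. At position $e$, it ends with an alarm with probability $(\hat d(e)+p)/2$. Otherwise it draws a node, then moves to $e_a$ with probability $q_a(v_u)$ or ends silently with probability $|k(v_u)|$. The overall alarm probability $\alpha(e)$ of one round satisfies
\begin{equation}\label{eq:alpha}
\max\{p,\ d+2\xi\}\le2\alpha\le d+2p.
\end{equation}
Let $\chi_u(e)$ be the probability that a probe started at $e$ ends with an alarm. With $Q_uf(e)=\E_e\ip{q(v_u)}{f_\nu}$,
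\begin{equation}\label{eq:chi}
\chi_u=\alpha+(1-\alpha)Q_u\chi_u.
\end{equation}
Give the pair $(\nu,z)$ the score
\[
D=3A\sum_{u\in\mathcal U}\ip{k(v_u)}{(\chi_u)_\nu}.
\]
Running probes from the children gives $\hat D\ge0$ with $\E[|\hat D-D|\mid\nu,z]\le\xi$.

\paragraph{Step 3: the new sampler.}
Set $m_0=p+(\hat D+b)/\eta$ and $m=m_0+b$. We cap the cut at $m$ and pay a subsidy for cutting:
\[
\tilde\Phi(y)=\max\big\{g+2\eta|k(v)|+\ip qy:\ v=(g,q)\in K,\ |k(v)|\le m\big\}.
\]
The control $v_\circ$ is feasible, so $|\tilde\Phi(z)-\Phi(z)|\le1$. Let $\tilde\B f(e)=\E_e[R+\tilde\Phi(f_\nu)]$, where the expectation includes $z$ and $\hat D$. Since $|k(v)|+\sum_aq_a=1$,
\begin{equation}\label{eq:shift}
\tilde\B(f+2\eta)\le\B f+2\eta.
\end{equation}

Put $s_a=(\lambda_a-m)_+$ and $M=1-\sum_as_a=\sum_a\min\{\lambda_a,m\}$. Then $p\le M\le Am$, and every feasible control has $s\le q\le\lambda$. Hence
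\[
\Phi'(y)=\tilde\Phi(z)+\frac{\tilde\Phi(y)-\tilde\Phi(z)-\ip s{y-z}}M
\]
is the function of a $1$-dominated node $\nu'$ with weights $(\lambda-s)/M$ and the same children.

The new sampler repeats the following round. At the current position it draws $(R,\nu)$, collects $R$, and computes the quantities above. With probability $s_a$ it also collects $\tilde\Phi(z)-z_a$ and moves to $e_a$. With probability $M$ it stops and returns $\nu'$, together with the total collected reward $R'$.

If the sampler starts at $e$, then $R'+\Phi'(J_{\nu'})-J(e)$ telescopes into one term per round. The term of a round at position $\tilde e$ is $R+\tilde\Phi(z)-J(\tilde e)$ plus either $J(e_a)-z_a$ or $\Phi'(J_\nu)-\Phi'(z)$. Its absolute value is at most $|R+\Phi(J_\nu)-J(\tilde e)|+3+2\zeta$, so its conditional $L^2$ norm is at most $\sigma+4$. Round $t\ge0$ is reached with probability at most $(1-p)^t$. Therefore
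\begin{equation}\label{eq:noise}
\|R'+\Phi'(J_{\nu'})-J(e)\|_{L^2}\le(\sigma+4)\sum_{t\ge0}(1-p)^{t/2}\le2n(\sigma+4).
\end{equation}
In particular, $\B'$ maps bounded functions to bounded functions.

Let $Lf(e)=\E_e\ip s{f_\nu}$. This is a nonnegative linear operator with $1-L1=\E_e M\ge p$. The definition of $\Phi'$ gives
\[
\sum_as_a\big(\tilde\Phi(z)-z_a+y_a\big)+M\Phi'(y)=\tilde\Phi(y).
\]
Conditioning on the first round thus yields $\B'f=\tilde\B f+L(\B'f-f)$, that is,
\begin{equation}\label{eq:resolvent}
f-\B'f=(I-L)^{-1}(f-\tilde\B f).
\end{equation}
Subsolutions and supersolutions of $\tilde\B$ are therefore such for $\B'$.

\paragraph{Step 4: a rounded problem.}
This step is used only in the analysis. Let $u(v)$ be the least $u\in\{0,\eta,\dots\}$ with $v\in K_u$, and put $g^\sharp=g+\gap(v)-u(v)|k(v)|$. If there is no such $u$, then $k(v)=0$ and we put $g^\sharp=g$. In both cases
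\[
g\le g^\sharp\le g+\eta|k(v)|.
\]
Let $\Phi^\sharp(y)=\sup_{v\in K}\{g^\sharp+\ip qy\}$, with Bellman operator $\B^\sharp$. Then $J$ is a subsolution and $J+\eta$ a supersolution of $\B^\sharp$. By Lemma~\ref{lem:comp}(ii), there is a fixed point with $J\le J^\sharp\le J+\eta$.

We claim that $W=U-J^\sharp$ satisfies
\begin{equation}\label{eq:W}
W\le1,\qquad W\le u+3\chi_u\quad\text{for all }u\in\mathcal U.
\end{equation}
The first bound follows from $J^\sharp\ge J$. For the second, use the control $v_u$ in the fixed point equation:
\begin{align*}
J^\sharp(e)&\ge\E_e\big[R+\Phi(z)-u|k(v_u)|+\ip{q(v_u)}{J^\sharp_\nu-z}\big]\\
&\ge\B U(e)-2\xi-u-Q_u(W-u)(e).
\end{align*}
So $X=(W-u)_+$ satisfies $X\le d+2\xi+Q_uX\le2\alpha+Q_uX$. Combining this with $X\le1$, with weights $1-\alpha$ and $\alpha$, gives $X\le3\alpha+(1-\alpha)Q_uX$. The nonnegative operator $(1-\alpha)Q_u$ has norm at most $1-p/2$. Comparison with Eqn~\eqref{eq:chi} gives $X\le3\chi_u$, as claimed.

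\paragraph{Step 5: the subsidy pays for the cap.}
Let $Z=2\zeta+|\hat D-D|$, so that $\E[Z\mid\nu]\le3\xi$. We claim that if $\tau\ge0$ and $J^\sharp_\nu-\tau\le y\le U_\nu+1$, then every $v=(g,q)\in K$ satisfies
\begin{equation}\label{eq:key}
\tilde\Phi(y)\ge g^\sharp+\ip qy+\mathbf 1\{|k(v)|>p\}\,(\eta p-\tau-Z).
\end{equation}

Write $k=k(v)$, $Y=g^\sharp+\ip qy$ and $\ell=\Phi(z)+\ip\lambda{y-z}$. The subsidized value of $v$ at $y$ is at least $Y+\eta|k|$. If $|k|\le m_0$, then $v$ is feasible and the claim follows.

Suppose $|k|>m_0$. Then $u(v)$ is defined, and
\[
Y-\ell=\ip k{z-y-u(v)}\le\tau+\zeta+\ip k{W_\nu-u(v)}\le\tau+\zeta+D.
\]
The last inequality uses $W\le1$ if $u(v)>1$, and Eqns~\eqref{eq:cover} and~\eqref{eq:W} otherwise. The subsidized value of $v_\circ$ at $y$ is at least
\[
\ell-\gap(v_\circ)+\ip{k(v_\circ)}{z-y}\ge\ell-b-\zeta.
\]
Mix $v$ and $v_\circ$ with weights $t=m_0/|k|$ and $1-t$. The mixture has cut at most $m_0+b=m$, so
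\begin{align*}
\tilde\Phi(y)&\ge t(Y+\eta|k|)+(1-t)(\ell-b-\zeta)\\
&\ge Y+\eta m_0-(\tau+2\zeta+D+b)\ \ge\ Y+\eta p-\tau-Z.
\end{align*}
This proves Eqn~\eqref{eq:key}. We use it twice.

First take $y=J^\sharp_\nu$ and $\tau=0$, and take the supremum over $v$. This gives $\tilde\B J^\sharp\ge J^\sharp-3\xi$. Let $F_1=\bar U+2\eta$, where $\bar U$ witnesses regularity. By Eqn~\eqref{eq:shift}, $\tilde\B F_1\le F_1-p$. Set $\theta=6\xi/p\le1$ and $\underline J=(1+\theta)J^\sharp-\theta F_1$. Convexity gives
\[
\tilde\B\underline J\ge(1+\theta)\tilde\B J^\sharp-\theta\tilde\B F_1\ge\underline J+\theta p-3\xi(1+\theta)\ge\underline J.
\]
So $\underline J$ is a subsolution of $\tilde\B$ and of $\B'$. Since $0\le F_1-J^\sharp\le2$, we have $J^\sharp-12\xi/p\le\underline J\le J^\sharp$.

Next let $\underline J\le f\le U+1$. Take $y=f_\nu$, $\tau=12\xi/p$, and a control $v$ that attains $\Phi(f_\nu)$. This control depends only on $\nu$. Our choice of $\xi$ ensures $\eta p\ge\tau+3\xi$, so Eqn~\eqref{eq:key} gives
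\begin{equation}\label{eq:lift}
\E[\tilde\Phi(f_\nu)\mid\nu]\ge\Phi(f_\nu).
\end{equation}

\paragraph{Step 6: the new horizon.}
Let $F_2=U+1+2\eta$. By Eqn~\eqref{eq:shift} and the formula for $b$,
\[
F_2-\tilde\B F_2\ge U+1-\B(U+1)\ge d+\E_eb-2\xi.
\]
Let $\psi\in[0,1]$ be the average of $1-\chi_u$ over $u\in\mathcal U$. Eqn~\eqref{eq:chi} gives $\chi_u\le\alpha+Q_u\chi_u$. Together with $\lambda=q(v_u)+k(v_u)$ and Eqn~\eqref{eq:alpha}, this yields
\[
\psi-\E_e\ip\lambda{\psi_\nu}\ge\frac{\E_eD}{3A|\mathcal U|}-\alpha\ge\frac{\eta\,\E_eD}{6A}-d-p.
\]
Every control has $q\le\lambda$, so $\tilde\B(F_2+\psi)\le\tilde\B F_2+\E_e\ip\lambda{\psi_\nu}$. Hence
\[
F_2+\psi-\tilde\B(F_2+\psi)\ge\E_eb+\frac{\eta\,\E_eD}{6A}-2p.
\]
Put $F=(3F_1+F_2+\psi)/4$, and note that $F\le J+3$. By convexity,
\[
F-\tilde\B F\ge\frac14\Big(p+\E_eb+\frac{\eta\,\E_eD}{6A}\Big)\ge\frac{\eta^2}{24A^2}\,\E_eM.
\]
The last inequality uses $\E_eM\le A\,\E_em\le A\big(2p+(2\E_eb+\E_eD)/\eta\big)$. Since $\E_eM=(I-L)1$, Eqn~\eqref{eq:resolvent} now gives
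\begin{equation}\label{eq:strict}
\B'F\le F-\eta^2/(24A^2).
\end{equation}
In particular, Lemma~\ref{lem:comp}(i) applies to $\B'$.

\paragraph{Step 7: values and certified functions.}
Eqns~\eqref{eq:shift} and~\eqref{eq:resolvent} prove the statement about supersolutions in (b). Thus $J+2\eta$ is a supersolution of $\B'$, and $\B'$ has a fixed point with $\underline J\le J'\le J+2\eta$.

For (c), let $f\le J+1$ be certified for the new problem by $\omega'$. Comparison gives $f\ge\underline J$, so Eqn~\eqref{eq:lift} applies. The function $f-\B'f$ is the expectation of $\omega'$ at the returned node. Conditioning on the first round gives
\[
(I-L)(f-\B'f)=\E_e[M\omega'(\nu')],
\]
where $\nu'$ now denotes the candidate node of that round. By Eqn~\eqref{eq:resolvent}, the left side equals $f-\tilde\B f$. Hence $f-\B f=\E_e[\omega(\nu)]$, with
\[
\omega(\nu)=\E\big[M\omega'(\nu')+\tilde\Phi(f_\nu)-\Phi(f_\nu)\,\big|\,\nu\big].
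\]
The law of $(z,\hat D)$ given $\nu$ does not depend on $e$, so neither does $\omega$. By Eqn~\eqref{eq:lift}, $0\le\omega\le\sup\omega'+2\eta$. This proves (c).

The fixed point $J'$ is certified by $\omega'=0$. By (c) it is a supersolution of $\B$, so $J'\ge J$. This completes (b). Also $J'\le F\le J'+3$. By Eqn~\eqref{eq:strict}, the function $(F+2J')/3$ witnesses the horizon $72A^2/\eta^2$ in (a).

\paragraph{Step 8: noise and cost.}
We finally modify the reward to reduce its variance. Let $Y'=R'+\Phi'(z')$, where $z'$ is a fresh estimate of $U_{\nu'}$ as in Step~1. By Eqn~\eqref{eq:noise}, an average $\bar Y$ of $O(n^2(1+\sigma)^2)$ independent copies of $Y'$ has standard deviation at most $1$. Draw one more independent pair $(\nu',z')$, and return $\nu'$ with the reward $\bar Y-\Phi'(z')$.

This changes neither $\B'$ nor the law of the node, so Steps~6 and~7 remain valid. Since $|J'-U|\le1$, the variable $\bar Y-\Phi'(z')+\Phi'(J'_{\nu'})$ has standard deviation at most $3$. This completes (a).

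Each average in the construction has size polynomial in $A$, $n$, $1+\sigma$ and $1/\eta$. A probe has at most $2n$ rounds in expectation, and the sampler of Step~3 has at most $n$. The expected cost of a round is uniformly bounded given the past, so these bounds multiply. The routines are nested to a fixed depth, which proves (d). \qed

\subsection{Proof of Lemma~\ref{lem:solve} (Solving a short problem)}

Again take $\delta=1$. Set $j_0=\lceil48n\rceil$, $m=48j_0$ and $\xi=1/(24m\sqrt A)$. Let $\hat f_0$ be an unbiased estimator of $U+1$ with variance at most $\xi^2$. For $j<m$, let $\hat f_{j+1}(e)$ be the average of $\lceil36/\xi^2\rceil$ independent copies of $R+\Phi((\hat f_j)_\nu)$. Write $f_j=\E\hat f_j$.

We show by induction that $\hat f_j$ has variance at most $\xi^2$ and that
\begin{equation}\label{eq:fj}
J\le f_j\le\B^jf_0+j\sqrt A\,\xi.
\end{equation}
Assume this for $j$. Jensen's inequality and the Lipschitz property give $\B f_j\le f_{j+1}\le\B f_j+\sqrt A\,\xi$, which implies Eqn~\eqref{eq:fj} for $j+1$. Since $\B^jf_0\le J+2$, each copy is within $3+\|f_j-J\|_\infty+\sqrt A\,\xi\le6$ of $J(e)$ in $L^2$. This gives the variance bound.

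Let $F=J+(\bar U-J)/24$, so that $\B F\le F-1/(24n)$. For $t\ge0$ we have $\B(F+t)\le F+(t-1/(24n))_+$. Since $f_0\le F+2$, it follows that $\B^jf_0\le F\le J+1/24$ for $j\ge j_0$. Thus $f=\frac1m\sum_{j=1}^mf_j$ satisfies
\[
0\le f-J\le\frac{2j_0}m+\frac1{24}+\frac1{24}=\frac18.
\]
Moreover, $f_m\le J+1\le f_0$, so $\bar f=\frac1m\sum_{j=0}^{m-1}f_j\ge f$. We have $f-\B f=\E_e[\omega(\nu)]$ for the bounded function
\[
\omega(\nu)=\frac1m\sum_{j=0}^{m-1}\E\big[\Phi((\hat f_j)_\nu)\mid\nu\big]-\Phi(f_\nu)\ge\Phi(\bar f_\nu)-\Phi(f_\nu)\ge0.
\]
So $f$ is certified. The estimator $\frac1m\sum_{j=1}^m\hat f_j$ is unbiased and has variance at most $\xi^2\le1/64$. The size of its recursion tree depends only on $A$ and $n$. \qed

\subsection{Proof of Theorem~\ref{thm:planner} (Planning under domination)}

At depth $t$, replace every control $(g,q)$ by $(\Lambda^{t-T}g,\,q/\Lambda)$. The result is $1$-dominated, and its values at depth $t$ are multiplied by $\Lambda^{t-T}$. It therefore suffices to treat $\Lambda=1$ and apply the result with accuracy $\eps\Lambda^{-T}$.

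\paragraph{Initialization.}
Take $R=0$. At depth $T$, let the sampler return the menu $\{(0,0)\}$ with all children equal to the current position. Then $|J|\le T$. The function $U_0$ that equals $2(T-t)+1$ at depth $t$ satisfies
\[
\B U_0\le U_0-1,\qquad J\le U_0\le J+4T.
\]
With $\delta_0=4T$, the problem is $(2\delta_0,8T,\delta_0)$-regular and $U_0$ is a $\delta_0$-guide. Let $G_j$ be a bound on the cost of $U_j$, with $G_0=1$.

\paragraph{Correctness of Algorithm~\ref{alg}.}
The shift always satisfies $t\le\sum_i2\eta_i\le\delta_j/4$. By Lemma~\ref{lem:short}(b), the current value lies in $[J,J+t]$, and $U_{j_i}+t$ is a supersolution of the current problem. It is therefore a $2\delta_{j_i}$-guide. The scales $2\delta_{j_i}$ start at $2\delta_0$ and do not increase, so the required regularity holds at every stage.

The last stage uses the scale $2\delta_j$ and produces a $(2\delta_j,\,72\cdot32^2A^2,\,6\delta_j)$-regular problem. Lemma~\ref{lem:solve} returns a certified function with
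\[
J\le U_{j+1}\le J+t+\delta_j/4\le J+\delta_{j+1},
\]
and an estimator of variance at most $\delta_{j+1}^2$. Applying Lemma~\ref{lem:short}(c) to the stages in reverse order shows that $U_{j+1}$ is certified for the original problem. So it is a $\delta_{j+1}$-guide.

\paragraph{Cost.}
At stage $i$ we have $\delta/\eta\le2^{2^i+i+4}$. For $i<I$, Lemma~\ref{lem:short}(a) shows that the incoming problem has $n\le A^22^{O(2^i)}$ and $\sigma/\delta\le3\cdot2^{2^i}$. Let $S_i$ be the sampler cost after stage $i$. For some $B\ge4$ depending only on $A$,
\[
S_I\le2T^CB^{2^I},\qquad S_i\le B^{2^i}(S_{i+1}+G_{j+1-2^i})\quad(i<I),\qquad G_{j+1}\le B(S_0+G_j).
\]
Unrolling, and using $2^I\le2(j+1)$, gives
\[
G_{j+1}\le B\Big(2T^CB^{4(j+1)}+\sum_{l=1}^jB^{2l}G_{j+1-l}+G_j\Big).
\]
Since $2/B+B\sum_{l\ge1}B^{-4l}+B^{-5}<1$, induction yields $G_j\le T^CB^{6j}$.

Take $j=\lceil\log_2(8T/\eps)\rceil$. The estimator of $U_j(e)$ is within $2\delta_j\le\eps$ of $J(e)$ in $L^2$, and costs at most $(T/\eps)^{C_A}$. All routines move only from a position to children of sampled nodes. \qed

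\subsection{Proof of Theorem~\ref{thm:main} (Sample complexity)}

\paragraph{Upper bound.}
Write $m_a=\min\{\bar c\mu(a|x),\pi(a|x)\}$. The function $\mathcal R^{\pi,\mu}_{\bar c}V$ is the fixed point of
\[
f\mapsto\sum_a\Big(\pi(a|x)r(x,a)+\gamma(\pi(a|x)-m_a)PV(x,a)+\gamma m_aPf(x,a)\Big).
\]
This contraction preserves $[0,1]$-valued functions. Hence $\|w\|_\infty\le1$.

Let $\Lambda=\min\{A,\max\{1,\bar c\}\}$. Let $\lambda(\cdot|x)$ be $\mu(\cdot|x)$ if $\bar c\le A$, and uniform otherwise. Then $\gamma m_a\le\Lambda\lambda(a|x)$ for every $\pi$.

Set $T=\lceil h\log(4/\eps)\rceil$. The positions are a root of depth $0$ and the triples $(x',a,t)$ of depth $1\le t\le T$. At depth $t<T$, the sampler first draws a state $y$. This is the query state $x$ at the root, and $y\sim P(\cdot|x',a)$ elsewhere. It then averages $\lceil16Ah^2/\eps^2\rceil$ TD errors per action to obtain $\hat\Delta\in[-1,1]^A$ with $\E\|\hat\Delta-\Delta(y,\cdot)\|_\infty\le\eps/(4h)$. It returns the weights $\lambda(\cdot|y)$, the children $(y,a,t+1)$, and the convex hull of the controls
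\[
\Big(\ip\pi{\hat\Delta},\ \big(\gamma\min\{\bar c\mu(a|y),\pi_a\}\big)_a\Big),\qquad\pi\text{ a probability vector}.
\]
This is a $\Lambda$-dominated problem.

Let $E_t$ be the supremum of $|J(e)-\E_ew(y)|$ over positions of depth $t$. By Eqn~\eqref{eq:inner}, $E_t\le\eps/(4h)+\beta E_{t+1}$, and $E_T\le1$. So $E_0\le\eps/4+\beta^T\le\eps/2$.

Apply Theorem~\ref{thm:planner} at the root with accuracy $\eps/6$, abort at nine times the bound on the expected cost, and add $V(x)$. By the inequalities of Chebyshev and Markov, the result is within $\eps$ of $\M V(x)$ with probability at least $7/9$. The number of simulator calls is
\[
O(A^2h^2/\eps^2)\,(6T\Lambda^T/\eps)^{C_A}.
\]
Since $\log\Lambda\le(1+\log A)\kappa$, the upper bound follows.

\paragraph{Lower bound in the accuracy.}
Call an absorbing state \emph{good} if it has $V=1$ and reward $1-\gamma$, and \emph{bad} if it has $V=0$ and reward $0$. At all other states of the next two constructions, $V$ and the rewards are zero.

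Let every action at $x$ lead to a good state with probability $\theta\in\{0,5\eps\}$, and to a bad state otherwise. Then $\M V(x)=\gamma\theta$, and the two values differ by more than $2\eps$. Runs with $N$ calls on the two instances can be coupled to agree with probability at least $1-5\eps N$. They must disagree with probability at least $1/3$. So $N\ge1/(15\eps)$, and $\log N=\Omega(\log(1/\eps))$.

\paragraph{Lower bound in the lookahead.}
If $h<2$, then $\kappa=0$ and the previous bound suffices. Assume $h\ge2$, so that $\log(1/\beta)\le2/h$. Put $n=\lfloor\frac h2\log\frac1{5\eps}\rfloor$. For $\eps\le1/100$,
\[
\beta^n\ge5\eps,\qquad n\ge\tfrac h5\log\tfrac1\eps.
\]
Let all actions follow a path of $n$ transitions from $x$ to an absorbing state. If that state is bad, then $\M V(x)=0$. If it is good, then $\M V(x)\ge\mathcal R^{\mu,\mu}_{\bar c}V(x)=\gamma\beta^{n-1}\ge5\eps$. Seeing that state takes $n$ calls. So $N\ge n\ge0.9h$, and $\log N=\Omega(\log h)$.

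\paragraph{Lower bound in the threshold.}
We may assume $\kappa h\log(1/\eps)\ge1600$, since otherwise the first lower bound covers this term. Then $\bar c>1$ and $\beta=\gamma$. Keep $n$ as above and put $p=\kappa/2$, so that $np\ge\kappa h\log(1/\eps)/10\ge160$.

The states are the binary strings of length at most $n$, and $x$ is the empty string. Actions $0$ and $1$ append a bit, and strings of length $n$ are absorbing leaves. Take $V=0$ and $\mu=(1-p,p)$. If $A>2$, split action $1$ into identical copies that share its probability equally under every policy below.

The null instance has no rewards, so $\M V(x)=0$. For $s\in\{0,1\}^n$, instance $s$ pays $1-\gamma$ at each leaf $y$ that satisfies $y\le s$ coordinatewise and has at least $np/4$ ones. Draw $s$ uniformly. A fixed leaf then pays with probability at most $2^{-np/4}$.

Let $\pi_s$ follow $\mu$ at the leaves and at steps $t$ with $s_t=1$, and play $0$ at the other steps. Its ratios are at most $1/(1-p)\le1+\kappa\le\bar c$, so $\M V\ge V^{\pi_s}$. The leaf it reaches lies below $s$. Averaged over $s$, its number of ones is binomial with parameters $n$ and $p/2$. By Chebyshev's inequality, this number is below $np/4$ with probability at most $8/(np)\le1/20$. By Markov's inequality, for at least $9/10$ of the strings $s$, the policy $\pi_s$ reaches a paying leaf with probability at least $1/2$. For these strings, $\M V(x)\ge\gamma^n/2>2\eps$.

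A correct algorithm thus outputs more than $\eps$ with probability at most $1/3$ on the null instance, and at least $3/5$ on a random instance $s$. Give the two runs the same internal randomness. They agree unless the null run queries a leaf that pays in instance $s$. The null run is independent of $s$, so
\[
N2^{-np/4}\ge\tfrac35-\tfrac13>\tfrac14.
\]
Hence $\log N=\Omega(np)=\Omega(\kappa h\log(1/\eps))$. Averaging the three lower bounds completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:policy} (The improved policy)}

The construction for the upper bound also estimates $Pw(x,a)$, if the root draws its state from $P(\cdot|x,a)$. Here $\Lambda=1$. So $(h/\eps)^{C_A}$ expected calls give estimates of the vectors $Pw(x,\cdot)$ and $\Delta(x,\cdot)$, each with expected supremum error at most $\eps/(4h^2)$. Let $\hat\pi(\cdot|x)$ maximize the resulting estimate of the objective in Eqn~\eqref{eq:inner}. Its loss $l(x)\ge0$ in the true objective satisfies $\E\,l(x)\le\eps/h^2$.

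Define
\[
\Gamma(x,y)=\gamma\sum_a\min\{\bar c\mu(a|x),\hat\pi(a|x)\}P(y|x,a).
\]
Its row sums are at most $\beta$, and $\M V-\mathcal R^{\hat\pi,\mu}_{\bar c}V=\sum_{t\ge0}\Gamma^tl$. Let $F(x,y)$ be the total $\Gamma$-weight of paths from $x$ that end at their first visit to $y$, with $F(x,x)=1$. Then $\sum_t\Gamma^t(x,y)\le hF(x,y)$ and $\sum_yF(x,y)\le h$. Moreover, $F(x,y)$ does not involve $\hat\pi(\cdot|y)$, so it is independent of $l(y)$. The expected loss at $x$ is therefore at most $h\sum_y\E F(x,y)\,\E\,l(y)\le\eps$. \qed

\subsection{Proof of Proposition~\ref{prop:bias} (No faster contraction)}

Let every action at $x$ pay $(1-\gamma)/2$ and lead to an absorbing state $y$. At $y$, the reward is $1-\gamma$ times a Bernoulli variable. Its mean is $1/2+t$ for one action and $1/2-t$ for the others, where $|t|<1/2$. Take $Q\equiv1/2$. Then
\[
Q^*(x,a)=\tfrac12+\gamma|t|,\qquad\|Q-Q^*\|_\infty=|t|.
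\]
Because the number of calls is bounded, $\phi(t)=\E Y-1/2$ is a polynomial in $t$. The hypothesis gives $\phi(0)=0$ and $\phi(t)\ge(\gamma-\eta)|t|$. Differentiability at $0$ forces $\eta\ge\gamma$. \qed

\end{document}
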